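# What Does a Non-Converged Vendi Score Measure? Sharp Comparisons with the Truncated Vendi Score

Claude

*Autonomous unpublished manuscript*

## Abstract

At feasible sample sizes, the Vendi diversity score can be far from its population value. Ospanov and Farnia (2025) therefore proposed the *$t$-truncated Vendi score*, which keeps the top $t$ eigenvalues and spreads the remaining mass evenly over them. We ask whether the ordinary score of $n$ samples already measures the $n$-truncated population score, and show that it does up to sharp universal constants. For every normalized kernel, distribution and $n$, the geometric mean of the ordinary score lies between $0.5636\ldots$ and $1$ times the truncated score. We find the optimal constants for all entropy orders in $[1,2]$. We also prove that the population spectrum determines the mean finite-sample score up to an asymptotically optimal factor $e^{1/e}$. Finally, we show that the FKEA and Nyström approximations stay within constant factors of the truncated score, but that their worst-case relative errors do not vanish as the rank grows. We determine the optimal constants for FKEA and the optimal error rate for Nyström with additional landmarks.

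## 1 Introduction

Reference-free scores assess the diversity of a generative model from its samples alone. The Vendi score (Friedman and Dieng, 2023) is the exponential of the entropy of the eigenvalues of $\frac1nK$, where $K$ is the kernel matrix of $n$ samples. The cost of eigendecomposition limits $n$ to a few tens of thousands. Ospanov and Farnia (2025) observed that, with a Gaussian kernel, the score is often still growing at this limit.

Their remedy was to change the target. Given population eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, they take the exponential of the entropy of

$$
\lambda_i^{(t)}=\lambda_i+\frac1t\Bigl(1-\sum_{j\le t}\lambda_j\Bigr),\qquad i=1,\dots,t. \tag{1}
$$

They also interpret the FKEA and Nyström approximations as estimates of this truncated score.

This leaves the ordinary, non-converged score without an interpretation. Sampling $n$ points and truncating at $t=n$ both turn the population spectrum into a probability vector of length $n$. Sampling is random and depends on the whole distribution, whereas truncation is deterministic and uses only the eigenvalues. *How far apart can the two scores be?*

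### 1.1 Our Results on the Finite-Sample Vendi Score

Let $N$ be Poisson with mean one. For every normalized kernel, distribution $P$ and sample size $n$, we prove

$$
0.5636\ldots=e^{-\mathbb E[N\log N]}\;\le\;\frac{\exp\mathbb E\log \mathrm{Vendi}(x_1,\dots,x_n)}{\mathrm{Vendi}^{(n)}(P)}\;\le\;1 .
$$

Neither constant can be improved, even for the Gaussian kernel. No eigenvalue decay is assumed, and the population Vendi score may be infinite. The upper bound is approached at every value of the score between $1$ and $n$, which gives a statistical justification for the even redistribution in (1).

We also determine how much the finite-sample score can depend on anything other than the population spectrum. The largest possible ratio between two mean scores with the same population spectrum tends to $e^{1/e}=1.4446\ldots$ as $n\to\infty$.

### 1.2 Our Results on FKEA and Nyström Scores

The proxy guarantees of Ospanov and Farnia (2025, Theorem 3) bound differences of scores raised to the power $(1-\alpha)/\alpha$, where $\alpha$ is the entropy order. This exponent vanishes for the standard score, $\alpha=1$. We bound ratios of the scores instead.

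At matched rank, the mean FKEA score lies between $0.3653\ldots$ and $1+o(1)$ times the truncated score, and both constants are optimal. With $m\gg t$ landmarks, the worst-case Nyström error for the $t$-truncated score has order $(t/m)\log(m/t)$. The FKEA error with $m$ frequencies can be of order $\sqrt{t/m}$.

Our contributions are:

- optimal constants comparing the ordinary and truncated scores for all orders in $[1,2]$;
- the sharp extent to which the population spectrum determines the finite-sample score;
- distribution-free relative-error guarantees for FKEA and Nyström, with examples showing their limits.

## 2 Related Works

**Finite-sample behavior of kernel entropy.** Bach (2022) proves convergence rates under conditions on the kernel and distribution. Ospanov and Farnia (2025) treat finite-dimensional kernels, orders $\alpha\ge2$ including the RKE score (Jalali et al., 2023), and truncated scores. Farnia et al. (2026) show that the expected log-Vendi score increases with $n$ and that the score concentrates around its mean. We locate that mean at every $n$, before any convergence has occurred.

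**Bias of plug-in entropy.** For $n$ samples from $t$ symbols, Paninski (2003) bounds the bias of the empirical Shannon entropy by $\log(1+(t-1)/n)$. At $n=t$ this corresponds to a factor of about $1/2$. For operators, the bias is the expected relative entropy studied in quantum soft covering (e.g., He and Pradhan, 2024). The lower bound in our Theorem 2 is of this standard type; the contribution there is the matching upper bound. Poisson moments also give the best constants in the scalar Rosenthal inequality (Ibragimov and Sharakhmetov, 2001).

**Random matrix methods.** We use the matrix Laplace transform inequality of Tropp (2012). We also use the fact that the expected characteristic polynomial of a sum of independent rank-one matrices depends only on their means (see Marcus et al., 2015). Our Lemma 4 is a one-sided, distribution-free counterpart of the Marchenko–Pastur log-determinant formula (see Tulino and Verdú, 2004). The tendency of high-dimensional kernels to add a multiple of the identity to $K$ was described by El Karoui (2010).

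**Proxy kernels.** FKEA (Ospanov et al., 2024) uses random Fourier features, and the Nyström method (Williams and Seeger, 2000) uses landmarks. Yang et al. (2012) separate the two approaches in supervised learning. Our Nyström analysis combines the sampling argument of Frieze et al. (2004) with an entropy continuity argument in the style of Winter (2016).

## 3 Preliminaries

### 3.1 Kernel Functions and Covariance Operators

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable real or complex Hilbert space. All kernels are *normalized*, meaning $k(x,x)=1$. For independent $x_1,\dots,x_n\sim P$, set

$$
C=\mathbb E_{x\sim P}[\phi(x)\phi(x)^*],\qquad \widehat C_n=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^*.
$$

Both operators are positive semidefinite (PSD) with trace one. The nonzero eigenvalues of $\widehat C_n$ are those of $\frac1nK$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $C$, padded with zeros.

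### 3.2 Vendi and Truncated Vendi Scores

Let $\eta(x)=-x\log x$. For a PSD operator $A$ of trace one, or a probability vector, define

$$
H(A)=\operatorname{tr}\eta(A),\qquad V_1(A)=e^{H(A)},\qquad V_\alpha(A)=(\operatorname{tr}A^\alpha)^{1/(1-\alpha)}\quad(\alpha\ne1).
$$

The Vendi score of the sample is $V_\alpha(\widehat C_n)$. The truncated population score is $V^{(t)}_\alpha(C)=V_\alpha(\lambda^{(t)})$. Formula (1) also gives a probability vector when the trace is below one, so $V_\alpha^{(t)}$ applies to such operators too.

### 3.3 Mean Scores and Poisson Constants

**Definition 1.** The *mean score* of a random operator $A$ is

$$
\overline V_1(A)=e^{\mathbb EH(A)},\qquad \overline V_\alpha(A)=(\mathbb E\operatorname{tr}A^\alpha)^{1/(1-\alpha)}.
$$

This is the power mean of $V_\alpha(A)$ with exponent $1-\alpha$. Let $N_\theta$ be Poisson with mean $\theta$, and put

$$
c_1(\theta)=\exp\Bigl(-\mathbb E\Bigl[\tfrac{N_\theta}{\theta}\log\tfrac{N_\theta}{\theta}\Bigr]\Bigr),\qquad
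c_\alpha(\theta)=\Bigl(\mathbb E\bigl[(N_\theta/\theta)^\alpha\bigr]\Bigr)^{1/(1-\alpha)}.
$$

## 4 Comparison of Finite-Sample and Truncated Vendi Scores

Our main result compares the ordinary score with the truncated score at any level $t\ge n$.

**Theorem 1.** *For every normalized kernel, distribution $P$, order $1\le\alpha\le2$ and integers $1\le n\le t$,*

$$
c_\alpha(n/t)\,V^{(t)}_\alpha(C)\;\le\;\overline V_\alpha(\widehat C_n)\;\le\;V^{(t)}_\alpha(C).
$$

*Both bounds are sharp for the Gaussian kernel. The lower constant is approached as $t\to\infty$ with $n/t\to\theta\in(0,1]$. For each $n=t$, the upper bound is approached at every value of the score in $(1,n)$.*

*Proof.* See Appendix A.1.

At order one, a single sample suffices to use the comparison.

**Corollary 1.** *Let $\varepsilon=\log(en)\sqrt{\log(2/\delta)/(2n)}$. With probability at least $1-\delta$,*

$$
e^{-\varepsilon}\,V_1(\widehat C_n)\;\le\;V_1^{(n)}(C)\;\le\;\frac{e^{\varepsilon}}{c_1(1)}\,V_1(\widehat C_n).
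$$

*Proof.* See Appendix A.2.

A plot of the Vendi score against $n$ therefore traces the deterministic curve $n\mapsto V_1^{(n)}(C)$ up to a bounded factor. In particular, $n$ samples bring the score within a constant factor of its population value exactly when truncation at $n$ does.

The interval of orders in Theorem 1 cannot be extended on either side.

**Proposition 1.** *Take $t=n$. For $0<\alpha<1$, the ratio $\overline V_\alpha(\widehat C_n)/V^{(n)}_\alpha(C)$ has no positive lower bound independent of $n$ and $P$. For $2<\alpha<3$, it can exceed one.*

*Proof.* See Appendix A.3.

We next ask how closely any function of the population spectrum can predict the finite-sample score.

**Theorem 2.** *Let $G_n=-\sum_i\lambda_i\log(\lambda_i+1/n)$. For every normalized kernel and distribution,*

$$
G_n\;\le\;\mathbb EH(\widehat C_n)\;\le\;G_n+\frac1e+\frac{\log(1+en)}{n}.
$$

*Moreover, for each $n$ there are two kernel–distribution pairs with the same population spectrum whose values of $\mathbb EH(\widehat C_n)$ differ by $1/e-o(1)$ as $n\to\infty$.*

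*Proof.* See Appendix A.4.

## 5 Truncated Vendi Score and its Proxy-Kernel Estimates

In this section, $P$ may be a population distribution or the empirical distribution of a fixed dataset. Expectations are over the randomness of the approximation.

Consider a shift-invariant kernel $k(x,x')=\mathbb E_\omega\cos(\omega^\top(x-x'))$, with $\omega$ symmetrically distributed. FKEA draws independent frequencies $\omega_1,\dots,\omega_r$ and reports the Vendi score of the $2r\times2r$ matrix

$$
F_r=\mathbb E_{x\sim P}[\psi(x)\psi(x)^\top],\qquad \psi(x)=r^{-1/2}\bigl(\cos\omega_j^\top x,\ \sin\omega_j^\top x\bigr)_{j\le r}.
$$

The truncation level can be matched to the number of frequencies or to the number of features. We treat both choices.

**Theorem 3.** *For every such kernel, every $P$ and every $r\ge1$:*

*(a) For $1\le\alpha\le2$,*
$$c_\alpha(1)\le \overline V_\alpha(F_r)\big/V_\alpha^{(r)}(C)\le2.$$

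*(b) At order one,*
$$c_1(1/2)\le \overline V_1(F_r)\big/V_1^{(2r)}(C)\le(3r)^{2/r}.$$

*All four bounds are asymptotically optimal among shift-invariant kernels as $r\to\infty$. For the Gaussian kernel, the ratio in (a) can be arbitrarily close to $2$, and some distributions make the ratio in (b) at most $1-1/e+o(1)$.*

*Proof.* See Appendix A.5.

The Nyström method draws $m$ independent landmarks from $P$. Let $\Pi$ be the orthogonal projection onto the span of their features, and set $Q_m=C^{1/2}\Pi C^{1/2}$. For a dataset of size $n$, the nonzero eigenvalues of $Q_m$ are those of the usual matrix $\frac1nK_{nm}K_{mm}^{+}K_{mn}$. Its trace can be below one, and we use (1) to restore the missing mass.

**Theorem 4.** *Let $m\ge t$, $Z=\log V_1^{(t)}(Q_m)-\log V_1^{(t)}(C)$, and $g(x)=(1+x)\log(1+x)-x\log x$.*

*(a) For every normalized kernel and distribution, $\mathbb E\max(Z,0)$ and $\mathbb E\max(-Z,0)$ are each at most $g(t/m)$.*

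*(b) For even $t$ and $m\ge5t$, some kernel and distribution satisfy $\mathbb EZ\le-\frac{t}{32m}\log\frac mt$. For $m=t\to\infty$, there are examples with $e^{\mathbb EZ}\to0.873\ldots$.*

*(c) For even $t$, some shift-invariant kernel and distribution satisfy*

$$
\mathbb E\log V_1^{(t)}(F_m)-\log V_1^{(t)}(C)\;\ge\;\frac1{32}\sqrt{\frac tm}-\frac{2t}m .
$$

*Proof.* See Appendix A.6.

Thus neither method has vanishing worst-case relative error when its size parameter is matched to $t$. With $O((t/\epsilon)\log(1/\epsilon))$ landmarks, Nyström attains expected logarithmic error $\epsilon$. The same budget of frequencies does not suffice for FKEA when $\epsilon$ is small.

## 6 Numerical Values

We ran no experiments. The constants below come from summing the Poisson series in Section 3.3.

| | $\alpha=1$ | $\alpha=1.5$ | $\alpha=2$ |
|---|---|---|---|
| $c_\alpha(1)$ | 0.5636 | 0.5307 | 1/2 |
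| $c_\alpha(1/2)$ | 0.3653 | 0.3496 | 1/3 |

For $n=20{,}000$, Corollary 1 places the $n$-truncated population score between $0.90$ and $1.98$ times the observed Vendi score, with 95% confidence.

Real data can be well inside the worst-case ranges. In Tables 1 and 2 of Ospanov and Farnia (2025), FKEA is about 4–11% below the truncated score, and Nyström is within 1% of it.

## 7 Conclusion

A Vendi score that has not converged still measures a definite population quantity: the score truncated at the sample size, up to the sharp constants of Theorem 1. FKEA and Nyström measure the truncated score in the same constant-factor sense. Two constants remain undetermined here. One is the optimal Nyström ratio at $m=t$, where Theorem 4 gives a factor of $4$. The other is the optimal lower constant for FKEA when the kernel is required to be Gaussian.

# Supplementary Material

## A Proofs

Given $t$, write $p=\lambda^{(t)}$ and $\tau=\sum_{i>t}\lambda_i$. To handle samples and Fourier features together, we use the following setting.

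**Setting (S).** The operators $A_1,\dots,A_r$ are i.i.d. and PSD, with trace one, rank at most $\rho<\infty$ and mean $C$. Their sum is $S$.

Let $f_1(x)=x\log x$ and $f_\alpha(x)=(x^\alpha-x)/(\alpha-1)$. For $1\le\alpha<2$ and $x\ge0$,

$$
f_\alpha(x)=\kappa_\alpha\int_0^\infty\bigl[e^{-sx}-1+x(1-e^{-s})\bigr]\frac{ds}{s^{1+\alpha}}, \tag{2}
$$

$$
f_\alpha(x)=\frac{\kappa_\alpha}{\Gamma(\alpha)}\int_0^\infty\bigl[x\log(1+z)-\log(1+zx)\bigr]\frac{dz}{z^{1+\alpha}}, \tag{3}
$$

where $\kappa_\alpha=\alpha/\Gamma(2-\alpha)$. Indeed, all sides vanish at $0$ and $1$ and have second derivative $\alpha x^{\alpha-2}$.

The integrals converge absolutely and uniformly for bounded $x$. They therefore commute with expected traces of operators of bounded rank and norm. We prove the score inequalities for $\alpha<2$; the case $\alpha=2$ follows by continuity.

In examples, *orthogonal atoms* are finitely many points with orthonormal features. Their population spectrum is their probability vector, and their sample spectrum is the vector of empirical frequencies. The Gaussian kernel approximates such an example arbitrarily well when the points are far apart.

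### A.1 Proof of Theorem 1

**The upper bound.** We compare two characteristic polynomials coefficient by coefficient.

**Lemma 1.** *For $n\le t$ and $z\ge0$,*
$$\mathbb E\det(I+z\widehat C_n)\le\prod_{i\le t}(1+zp_i).$$

*Proof.* Let $e_l$ be the $l$th elementary symmetric function. In an eigenbasis of $C$, the coordinates of $\phi$ satisfy $\mathbb E\phi_a\overline{\phi_b}=\lambda_a\mathbf 1\{a=b\}$. The Cauchy–Binet formula and independence give

$$
\mathbb E\det[k(x_i,x_j)]_{i,j\le l}=\sum_{|J|=l}\mathbb E\bigl|\det[\phi_a(x_i)]_{a\in J,\,i\le l}\bigr|^2=l!\,e_l(\lambda).
$$

Summing over principal minors of $K/n$,

$$
\mathbb E\det(I+z\widehat C_n)=\sum_{l=0}^n z^l\pi_l\,e_l(\lambda),\qquad \pi_l=\prod_{i=0}^{l-1}\Bigl(1-\frac in\Bigr).
$$

Put $E_j=e_j(\lambda_1,\dots,\lambda_t)$. Since $e_i(\lambda_{t+1},\lambda_{t+2},\dots)\le\tau^i/i!$, we have

$$
e_l(\lambda)\le\sum_{j=0}^lE_j\frac{\tau^{l-j}}{(l-j)!}.
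$$

Expanding $p_i=\lambda_i+\tau/t$ gives

$$
e_l(p)=\sum_{j=0}^lE_j\binom{t-j}{l-j}\Bigl(\frac\tau t\Bigr)^{l-j}
=\sum_{j=0}^lE_j\frac{\tau^{l-j}}{(l-j)!}\prod_{i=j}^{l-1}\Bigl(1-\frac it\Bigr).
$$

For $l\le n\le t$, each product on the right is at least $\pi_l$. Hence $\pi_le_l(\lambda)\le e_l(p)$. ∎

By Jensen's inequality, $\mathbb E\operatorname{tr}\log(I+z\widehat C_n)\le\sum_i\log(1+zp_i)$. Both spectra sum to one, so (3) gives $\mathbb E\operatorname{tr}f_\alpha(\widehat C_n)\ge\sum_if_\alpha(p_i)$. This is the upper bound.

**The lower bound.** We first reduce to Poisson variables.

**Lemma 2.** *In Setting (S), for $1\le\alpha<2$,*

$$
\mathbb E\operatorname{tr}f_\alpha(S)\le\sum_i\mathbb Ef_\alpha(N_{r\lambda_i})\le\sum_{i\le t}\mathbb Ef_\alpha(N_{rp_i}).
$$

*Proof.* Tropp (2012, Lemma 3.4) shows that independent bounded Hermitian random matrices satisfy

$$
\mathbb E\operatorname{tr}\exp\Bigl(\sum_jX_j\Bigr)\le\operatorname{tr}\exp\Bigl(\sum_j\log\mathbb Ee^{X_j}\Bigr).
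$$

Let $B_j$ be the compression of $A_j$ to the first $d$ eigenvectors of $C$. Fix $s>0$ and put $u=1-e^{-s}$. Since $0\preceq B_j\preceq I$, convexity gives $e^{-sB_j}\preceq I-uB_j$. Using $\log X\preceq X-I$, we get $\log\mathbb Ee^{-sB_j}\preceq-u\,\mathbb EB_j$. Therefore

$$
\mathbb E\operatorname{tr}\bigl(I-e^{-s\sum_jB_j}\bigr)\ge\sum_{i\le d}(1-e^{-ur\lambda_i}).
$$

Compression does not increase the ordered eigenvalues of $S$. Letting $d$ increase gives

$$
\mathbb E\operatorname{tr}(I-e^{-sS})\ge\sum_i(1-e^{-ur\lambda_i})=\sum_i\mathbb E\bigl[1-e^{-sN_{r\lambda_i}}\bigr].
$$

Also $\operatorname{tr}S=r=\sum_i\mathbb EN_{r\lambda_i}$, so (2) yields the first inequality. Tonelli's theorem applies on the Poisson side because the integrand in (2) is nonnegative at integer $x$.

For the second inequality, note that

$$
\beta(y):=\frac{\mathbb Ef_\alpha(N_{ry})}{y}=r\,\mathbb E\frac{f_\alpha(N_{ry}+1)}{N_{ry}+1},\qquad \beta(0):=0,
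$$

is nondecreasing, because $f_\alpha(x)/x$ is increasing. Thus

$$
\sum_i\lambda_i\beta(\lambda_i)\le\sum_{i\le t}\lambda_i\beta(\lambda_i)+\tau\beta(\lambda_t)\le\sum_{i\le t}p_i\beta(p_i).\qquad∎
$$

Define the Poisson bias $\Delta_\alpha(y)=\mathbb Ef_\alpha(N_y)-f_\alpha(y)$. It need not be concave, but it lies below the tangents that we need.

**Lemma 3.** *For $1\le\alpha<2$, $0<\theta\le1$ and $y\ge0$,*
$$\Delta_\alpha(y)\le\Delta_\alpha(\theta)+\Delta_\alpha'(\theta)(y-\theta).$$

*Proof.* Write $u=u(s)=1-e^{-s}$. By (2),

$$
\Delta_\alpha(y)=\kappa_\alpha\int_0^\infty(e^{-yu}-e^{-ys})\,s^{-1-\alpha}\,ds. \tag{4}
$$

*The case $\alpha=1$.* Differentiate twice and change variables from $s$ to $u$ in the first term. This gives

$$
e^y\Delta_1''(y)=\int_0^1e^{y(1-u)}\bigl(R(u)-1\bigr)\,du-\frac1y,\qquad R(u(s))=\Bigl(\frac{2\sinh(s/2)}s\Bigr)^2>1 .
$$

The right side increases strictly from $-\infty$ to $+\infty$. So $\Delta_1'$ decreases up to some point $y_*$ and increases afterwards.

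Next, $\Delta_1'(y)=\int_0^\infty(se^{-ys}-ue^{-yu})s^{-2}ds$ tends to zero as $y\to\infty$. This follows by dominated convergence, since for $y\ge1$ the integrand is at most $\min(1/2,s^{-2})$ in absolute value. Hence $\Delta_1'\le0$ on $[y_*,\infty)$.

The identity $\mathbb E[N_1\varphi(N_1)]=\mathbb E\varphi(N_1+1)$ gives

$$
\Delta_1'(1)=\mathbb E[f_1(N_1+1)-f_1(N_1)]-1=\mathbb E\log(N_1+2)-1.
$$

This is positive, because $\log2+\log3+\frac12\log4+\frac16\log5>2.75>e$. Thus $\theta\le1<y_*$ and $\Delta_1'(\theta)>0$. It follows that $\Delta_1'\ge\Delta_1'(\theta)$ to the left of $\theta$, and $\Delta_1'\le\Delta_1'(\theta)$ to its right. Integrating proves the claim.

*The case $1<\alpha<2$.* Fix $y$ and set

$$
h(x)=e^{-yx}-e^{-\theta x}+(y-\theta)xe^{-\theta x},\qquad j(s)=h(s)-h(u(s)).
$$

By (4), the claim is equivalent to $\int_0^\infty j(s)s^{-1-\alpha}ds\ge0$. We have

$$
e^{\theta x}h'(x)=y-ye^{-(y-\theta)x}-\theta(y-\theta)x.
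$$

This expression is concave in $x$ and vanishes at $0$. At $x=1/\theta$ it equals $\theta-ye^{1-y/\theta}\ge0$. So $h$ is nondecreasing up to some $x_0\in[1,\infty]$ and nonincreasing afterwards.

Since $u(s)\le\min(s,1)$, the function $j$ is nonnegative up to $x_0$ and nonincreasing afterwards. If $j\ge0$ everywhere, we are done. Otherwise $j$ changes sign once, from positive to negative, at some $s_0$. Then

$$
\int_0^\infty j(s)s^{-1-\alpha}ds\ge s_0^{1-\alpha}\int_0^\infty j(s)s^{-2}ds\ge0,
$$

by the case $\alpha=1$. ∎

Now work in Setting (S) with $r\le t$, and put $\theta=r/t$. The numbers $rp_i$ average to $\theta$, so Lemmas 2 and 3 give

$$
\mathbb E\operatorname{tr}f_\alpha(S)\le\sum_{i\le t}f_\alpha(rp_i)+t\Delta_\alpha(\theta).
$$

For $\alpha=1$, this says $\mathbb EH(S/r)\ge H(p)+\log c_1(\theta)$. For $\alpha>1$, it gives

$$
\mathbb E\operatorname{tr}(S/r)^\alpha\le\sum_ip_i^\alpha+t^{1-\alpha}\bigl(\mathbb E(N_\theta/\theta)^\alpha-1\bigr)\le\mathbb E(N_\theta/\theta)^\alpha\sum_ip_i^\alpha,
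$$

where the last step uses $\sum_ip_i^\alpha\ge t^{1-\alpha}$. In both cases,

$$
\overline V_\alpha(S/r)\ge c_\alpha(r/t)\,V_\alpha^{(t)}(C). \tag{5}
$$

Taking $r=n$ and $A_j=\phi(x_j)\phi(x_j)^*$ proves the lower bound.

**Sharpness.** For $t$ equiprobable orthogonal atoms, $V_\alpha^{(t)}(C)=t$. Each atom's count is $\mathrm{Bin}(n,1/t)$, which converges to $N_\theta$ in distribution and in all moments. Hence $\overline V_\alpha(\widehat C_n)/t\to c_\alpha(\theta)$.

For the upper bound, take $D$ equiprobable points with $k(x,x')=\gamma\in(0,1)$ whenever $x\ne x'$. The Gaussian kernel realizes this on a regular simplex. The population eigenvalues are $\gamma+(1-\gamma)/D$ and $D-1$ copies of $(1-\gamma)/D$. As $D\to\infty$, the $n$ samples are distinct with probability tending to one. Both the sample spectrum and $\lambda^{(n)}$ therefore converge to

$$
\Bigl(\gamma+\frac{1-\gamma}n,\ \frac{1-\gamma}n,\ \dots,\ \frac{1-\gamma}n\Bigr). \tag{6}
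$$

As $\gamma$ varies, the score of this vector covers $(1,n)$. ∎

### A.2 Proof of Corollary 1

The case $n=1$ is trivial. Otherwise, fix all samples but one and write $\widehat C_n=(1-\frac1n)B+\frac1n\phi\phi^*$. The standard bounds on the entropy of a mixture give

$$
0\le H(\widehat C_n)-(1-\tfrac1n)H(B)\le\eta(\tfrac1n)+\eta(1-\tfrac1n)\le\frac{\log(en)}n.
$$

Changing one sample thus changes the entropy by at most $\log(en)/n$. By McDiarmid's inequality, $|H(\widehat C_n)-\mathbb EH(\widehat C_n)|\le\varepsilon$ with probability at least $1-\delta$. Apply Theorem 1 with $t=n$. ∎

### A.3 Proof of Proposition 1

Take one orthogonal atom of mass $\gamma$ and $D$ others of mass $(1-\gamma)/D$ each. Let $D\to\infty$, so that $p$ tends to (6).

For $\alpha<1$, choose $1-\gamma=n^{\alpha-1}$. Then

$$
\mathbb E\operatorname{tr}\widehat C_n^\alpha\le1+(1-\gamma)n^{1-\alpha}=2,\qquad \sum_ip_i^\alpha\ge n^{(1-\alpha)^2}.
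$$

The ratio of scores therefore tends to zero as $n\to\infty$.

For $2<\alpha<3$, take $n=2$. Then

$$
2^{\alpha-1}\mathbb E\operatorname{tr}\widehat C_2^\alpha=1+(2^{\alpha-1}-1)\gamma^2,\qquad
2^{\alpha-1}\sum_ip_i^\alpha=1+\tbinom\alpha2\gamma^2+O(\gamma^4).
$$

The function $2^{\alpha-1}-1-\binom\alpha2$ vanishes at $1,2,3$ and has positive third derivative, so it is negative on $(2,3)$. For small $\gamma$, the sample has the smaller expected power sum and hence the larger mean score. ∎

### A.4 Proof of Theorem 2

**The lower bound.** By Jensen's inequality, $\mathbb Ef_1(N_y)=y\,\mathbb E\log(1+N_y)\le y\log(1+y)$. The first inequality of Lemma 2 then gives

$$
\mathbb EH(\widehat C_n)\ge\log n-\sum_i\lambda_i\log(1+n\lambda_i)=G_n.
$$

**The upper bound.** We replace the shift $\tau/t$ in (1) by a free parameter.

**Lemma 4.** *In Setting (S), for every $a>0$,*

$$
\mathbb EH(S/r)\le\rho ra+\sum_i\bigl[\eta(\lambda_i+a)-\eta(a)\bigr]+\frac{\log(1+1/a)}r.
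$$

*Proof.* Fix $z>0$, and put $u=1/(1+raz)$ and $w=zu$. Using Fredholm determinants, define

$$
L_j=\mathbb E\log\det\Bigl(I+z\sum_{i\le j}A_i+(r-j)wC\Bigr),\qquad 0\le j\le r.
$$

Fix $j\ge1$ and set

$$
l=r-j,\qquad M=I+z\sum_{i<j}A_i+lwC,\qquad Y=wM^{-1/2}CM^{-1/2}.
$$

The operator $A_j$ has rank at most $\rho$ and is independent of $M$. Two applications of Jensen's inequality give

$$
\mathbb E\bigl[\log\det(I+zM^{-1/2}A_jM^{-1/2})\,\big|\,M\bigr]\le\rho\log\Bigl(1+\frac{\operatorname{tr}Y}{\rho u}\Bigr)\le\rho(u-1-\log u)+\operatorname{tr}Y.
$$

The last step uses $\log x\le ux-1-\log u$. Therefore

$$
L_j-L_{j-1}\le\rho(u-1-\log u)+\mathbb E\operatorname{tr}[Y-\log(I+Y)].
$$

The operator $Y$ has the same nonzero eigenvalues as $wC^{1/2}M^{-1}C^{1/2}$, which is at most $wC(I+lwC)^{-1}$ in the PSD order. Since $y-\log(1+y)$ is increasing, the last trace is at most

$$
\sum_i\Bigl[\frac{w\lambda_i}{1+lw\lambda_i}-\log\frac{1+(l+1)w\lambda_i}{1+lw\lambda_i}\Bigr].
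$$

Sum over $j$. The logarithms telescope and cancel $L_0$, leaving

$$
\mathbb E\log\det(I+zS)\le\rho r(u-1-\log u)+\sum_i\lambda_i\sum_{l=0}^{r-1}\frac{z}{1+(ra+l\lambda_i)z}.
$$

Insert this bound into (3) with $\alpha=1$, and use

$$
\int_0^\infty\Bigl[\log(1+z)-\frac z{1+bz}\Bigr]\frac{dz}{z^2}=1+\log b,\qquad \int_0^\infty(u-1-\log u)\frac{dz}{z^2}=ra.
$$

Sum and integral may be exchanged because $b=ra+l\lambda_i$ stays in $[ra,ra+r]$. Since $H(S/r)=\log r-\frac1r\operatorname{tr}f_1(S)$, we obtain

$$
\mathbb EH(S/r)\le\rho ra+\sum_i\frac{\lambda_i}r\sum_{l=0}^{r-1}\eta'\Bigl(a+\frac{l\lambda_i}r\Bigr).
$$

The $i$th term is a left Riemann sum of the decreasing function $\eta'$ over $[a,a+\lambda_i]$. It exceeds $\eta(a+\lambda_i)-\eta(a)$ by at most $\frac{\lambda_i}r\log(1+\lambda_i/a)$. Summing these errors proves the lemma. ∎

Apply Lemma 4 with $\rho=1$, $r=n$ and $a=b/n$, where $b=1/e$. It remains to show that $\eta(\lambda+a)-\eta(a)\le-\lambda\log(\lambda+1/n)$ for $\lambda\ge0$. With $y=n\lambda$, this reads

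$$
J(y):=(y+b)\log(y+b)+b-y\log(1+y)\ge0.
$$

We have $J(0)=J'(0)=J'(\infty)=0$ and

$$
J''(y)=\frac{1-2b-by}{(y+b)(1+y)^2}.
$$

So $J'$ rises from zero and then falls to zero. Hence $J'\ge0$ and $J\ge0$.

**Sharpness.** Take the simplex example of A.1 with $\gamma=1-1/e$. Compare it with orthogonal atoms whose probabilities are its population eigenvalues. Let $D\to\infty$ and then $n\to\infty$. By (6), the first example has

$$
\mathbb EH(\widehat C_n)=\eta(\gamma)+(1-\gamma)\log n+\eta(1-\gamma)+o(1).
$$

In the second, light atoms are not repeated in the limit $D\to\infty$, so

$$
\mathbb EH(\widehat C_n)=\mathbb E\,\eta\bigl(\mathrm{Bin}(n,\gamma)/n\bigr)+(1-\gamma)\log n=\eta(\gamma)+(1-\gamma)\log n+o(1).
$$

The difference tends to $\eta(1/e)=1/e$. ∎

### A.5 Proof of Theorem 3

Let $v_\omega(x)=e^{i\omega^\top x}$, a unit vector in complex $L^2(P)$. The operator $\mathbb E\,v_\omega v_\omega^*$ is the integral operator of $k$, so it has the same nonzero eigenvalues as $C$. Put

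$$
A_j=\tfrac12\bigl(v_{\omega_j}v_{\omega_j}^*+v_{-\omega_j}v_{-\omega_j}^*\bigr).
$$

Then $S/r$ is the integral operator of $\psi(x)^\top\psi(x')$, and has the same nonzero eigenvalues as $F_r$. We are thus in Setting (S) with $\rho=2$. Both lower bounds follow from (5), with $t=r$ and $t=2r$.

**The upper bound in (a).** Write $S/r=(B_++B_-)/2$, where $B_\pm=\frac1r\sum_jv_{\pm\omega_j}v_{\pm\omega_j}^*$. The operators $B_\pm$ are complex conjugates and have the same spectrum.

McCarthy's inequality (1967) states that $\operatorname{tr}(X+Y)^\alpha\ge\operatorname{tr}X^\alpha+\operatorname{tr}Y^\alpha$ for PSD $X,Y$ and $\alpha\ge1$. It gives $\operatorname{tr}(S/r)^\alpha\ge2^{1-\alpha}\operatorname{tr}B_+^\alpha$. Hence $\overline V_\alpha(F_r)\le2\overline V_\alpha(B_+)$ for $\alpha>1$, and for $\alpha=1$ by continuity. Now apply Theorem 1 to the feature map $\omega\mapsto v_\omega$.

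**The upper bound in (b).** Put $t=2r$, $a=\max(\tau/t,t^{-2})$ and $b=a-\tau/t$. For $i>t$, concavity gives $\eta(\lambda_i+a)-\eta(a)\le\lambda_i\eta'(a)$. For $i\le t$, subadditivity gives $\eta(\lambda_i+a)\le\eta(p_i)+\eta(b)$. Therefore

$$
ta+\sum_i[\eta(\lambda_i+a)-\eta(a)]\le H(p)+tb\Bigl(1+\log\frac ab\Bigr).
$$

The last term is zero if $b=0$. Otherwise $a=t^{-2}$, and the term is at most $ta=1/t$. Lemma 4 now yields

$$
\mathbb EH(F_r)-H(p)\le\frac{1/2+\log(1+4r^2)}r\le\frac{2\log(3r)}r.
$$

**Sharpness of the lower bounds.** Given a probability vector $\lambda\in\mathbb R^D$, let $P$ be uniform on $\{0,1\}^D$ and let

$$
k(x,x')=\sum_{j=1}^D\lambda_j\cos\bigl(\pi(x_j-x_j')\bigr), \tag{7}
$$

where subscripts denote coordinates. With probability $\lambda_j$, the function $v_\omega$ equals $(-1)^{x_j}$. These functions are real and orthonormal. So $C$ has spectrum $\lambda$, and the spectrum of $F_r$ is the empirical frequency vector of $r$ draws from $\lambda$. Taking $\lambda$ uniform with $D=r$ or $D=2r$ reduces to the sharpness example in A.1.

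**Gaussian kernel.** Let $P$ be a centered Gaussian on $\mathbb R$ whose variance tends to infinity. Almost surely the $2r$ frequencies $\pm\omega_j$ are distinct, and the corresponding vectors become orthonormal. Hence $\overline V_\alpha(F_r)\to2r$. Since $V_\alpha^{(t)}\le t$, both upper bounds are asymptotically optimal.

Finally, let $P$ be uniform on $t=2r$ points whose mutual distances tend to infinity. The spectrum becomes uniform, so $V_1^{(t)}(C)\to t$. Lemma 4 with $a=1/((e-1)t)$ gives, in this limit,

$$
\mathbb EH(F_r)\le\log t+\log(1-1/e)+\frac{\log(1+(e-1)t)}r.\qquad∎
$$

### A.6 Proof of Theorem 4

**Proof of Part (a).** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q_m$. Since $Q_m\preceq C$, the deficits $\delta_i=\lambda_i-\mu_i$ are nonnegative.

Let $u_i$ be orthonormal eigenvectors of $C$, and let $\widehat C_m$ be the empirical covariance of the landmarks. If $\lambda_i>0$, the vector $\widehat C_mu_i/\lambda_i$ lies in the range of $\Pi$ and has mean $u_i$. Hence

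$$
\mathbb E\|(I-\Pi)u_i\|^2\le\mathbb E\|\widehat C_mu_i/\lambda_i-u_i\|^2\le\frac{\mathbb E|\langle\phi,u_i\rangle|^2}{m\lambda_i^2}=\frac1{m\lambda_i}.
$$

Ky Fan's maximum principle gives $\sum_{i\le l}\mu_i\ge\sum_{i\le l}\lambda_i\|\Pi u_i\|^2$. Consequently,

$$
\mathbb E\sum_{i\le l}\delta_i\le\frac lm\qquad\text{for every }l. \tag{8}
$$

Put $\sigma=\sum_{i\le t}\delta_i$ and $q=\mu^{(t)}$. Then $q_i+\delta_i=p_i+\sigma/t$ and $Z=H(q)-H(p)$. Thus

$$
-Z=\sum_{i\le t}[\eta(p_i)-\eta(p_i+\sigma/t)]+\sum_{i\le t}[\eta(q_i+\delta_i)-\eta(q_i)].
$$

The function $x\mapsto\eta(x)-\eta(x+\sigma/t)$ is concave, so the first sum is at most $(1+\sigma)\log(1+\sigma)-\sigma\log t$. The second is at most $\sum_{i\le t}\eta(\delta_i)\le\sigma\log(t/\sigma)$. Hence $-Z\le g(\sigma)$. Since $g$ is nonnegative, increasing and concave, (8) gives $\mathbb E\max(-Z,0)\le g(t/m)$.

For the other direction, apply Gibbs' inequality to $q$ and the probability vector with entries $(p_i+1/m)/(1+t/m)$. With $w_i=\log(1+mp_i)$, this gives

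$$
Z\le\log(1+t/m)+\sum_{i\le t}(\delta_i-\sigma/t)w_i\le\log(1+t/m)+\sum_{i\le t}\delta_iw_i.
$$

The last expression is nonnegative, and the weights $w_i$ are nonnegative and nonincreasing. Summation by parts with (8), followed by Jensen's inequality, gives

$$
\mathbb E\sum_{i\le t}\delta_iw_i\le\frac1m\sum_{i\le t}w_i\le\frac tm\log(1+m/t).
$$

Therefore $\mathbb E\max(Z,0)\le g(t/m)$.

**Proof of Part (b).** For $t$ orthogonal atoms, index $q$ by the atoms. An atom keeps its mass if it is a landmark and loses it otherwise. The lost mass is then spread evenly over all $t$ atoms.

Let $\epsilon=t/m\le1/5$. Take $t/2$ light atoms of mass $1/m$ and $t/2$ heavy atoms of mass $2/t-1/m$. The expected mass lost by the light atoms is $\frac\epsilon2(1-1/m)^m\ge\epsilon/8$. For the heavy atoms it is at most $e^{-1/\epsilon}\le\epsilon/16$.

Half of all lost mass returns to the light atoms. Their total mass is therefore at most $15\epsilon/32$ under $\mathbb Eq$, compared with $\epsilon/2$ under $p$. Both vectors are constant within each group. Writing $h_b$ for binary entropy, concavity gives

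$$
\mathbb EZ\le H(\mathbb Eq)-H(p)\le h_b(15\epsilon/32)-h_b(\epsilon/2)\le-\frac\epsilon{32}\log\frac1\epsilon.
$$

For $m=t$, take $t$ equiprobable orthogonal atoms. If a fraction $u$ of them is missed, then

$$
Z=-(1-u^2)\log(1+u)-u^2\log u.
$$

This function of $u$ is bounded and continuous, and $u\to1/e$ in probability. Hence $\mathbb EZ\to-0.1355\ldots$.

**Proof of Part (c).** Use the kernel (7), with $t/2$ heavy weights $1/t$ and $t$ light weights $1/(2t)$. The first $t/2$ entries of $p$ equal $5/(4t)$, and the others equal $3/(4t)$.

Let $\widehat\lambda$ be the empirical frequency vector of $m$ draws. Put $\xi=\widehat\lambda-\lambda$, so that $\mathbb E\|\xi\|_2^2\le1/m$. Let $T_l$ be the sum of the $l$ largest entries of $\widehat\lambda$, and let $q$ be the $t$-truncation of its sorted version. From $H(q)=-\sum_iq_i\log p_i-\mathrm{KL}(q\|p)$ we get

$$
H(q)-H(p)=\log\tfrac53\,\Bigl[\tfrac12\bigl(T_t-\tfrac34\bigr)-\bigl(T_{t/2}-\tfrac12\bigr)\Bigr]-\mathrm{KL}(q\|p). \tag{9}
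$$

We bound the three terms.

1. Sorting and truncation do not increase Euclidean distance. Hence $\mathrm{KL}(q\|p)\le\sum_i(q_i-p_i)^2/p_i\le\frac{4t}3\|\xi\|_2^2$, whose mean is at most $4t/(3m)$.

2. The top $t/2$ indices are obtained from the heavy indices by disjoint swaps. Swapping a heavy index $i$ for a light index $j$ gains $\xi_j-\xi_i-\frac1{2t}\le t(\xi_i^2+\xi_j^2)$. So $\mathbb ET_{t/2}\le\frac12+t/m$.

3. Pair up the light indices. Select all heavy indices and the more frequent index of each pair. This shows $\mathbb ET_t\ge\frac34+\frac t{4m}\mathbb E|W|$, where $W$ is the difference of the two counts in a pair. We have $\mathbb EW^2=m/t$ and $\mathbb EW^4\le m/t+3(m/t)^2\le4(m/t)^2$. By Hölder's inequality, $\mathbb E|W|\ge\frac12\sqrt{m/t}$.

Substituting into (9),

$$
\mathbb EH(q)-H(p)\ge\log\tfrac53\,\Bigl[\frac1{16}\sqrt{\frac tm}-\frac tm\Bigr]-\frac{4t}{3m}\ge\frac1{32}\sqrt{\frac tm}-\frac{2t}m.\qquad∎
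$$
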